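# Tensor-Product Splines and Rank Structured Matrices: Exact Variances on Grids in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Chen proved that the spline kernel of order $p$ is semiseparable with rank $p$, and they obtained linear-time algorithms in one variable. We extend their result to full rectilinear grids with $N$ points in any fixed dimension $d$. Suppose the noise covariance is a Kronecker product of positive diagonal matrices, such as a multiple of the identity. Then the determinant of the data covariance, the diagonal of its inverse, and a piecewise representation of the posterior variance can be computed in $O(p^{2d}N)$ operations of exact real arithmetic. For arbitrary diagonal noise, the determinant and the diagonal require $\Omega(N^{\omega/2})$ operations already when $d=2$ and $p=1$, where $\omega$ is the exponent of matrix multiplication. In one variable, with $n\ge p$ knots, we reduce the cost of these two computations from $O(p^2n)$ to $O(p^{3/2}n\log^3(2p)+p^3)$. We make no claim of numerical stability.

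## 1 Introduction

Data in imaging and spatial–temporal modeling often lie on a rectilinear grid with $N=n_1\cdots n_d$ points $x_j$. A standard way to smooth such data is to solve the tensor-product smoothing spline problem

$$\text{minimize}\quad \frac1N\sum_j\bigl(y_j-f(x_j)\bigr)^2+\lambda\|\mathcal P_1f\|_{\mathcal H}^2, \tag{1}$$

where $\lambda>0$, $\mathcal H$ is a tensor product of Sobolev spaces of order $p$, and $\mathcal P_1$ removes the polynomial part of $f$. The coefficients of the minimizer satisfy [22]

$$\begin{bmatrix}K+N\lambda I&F\\F^T&0\end{bmatrix}\begin{bmatrix}\alpha\\\beta\end{bmatrix}=\begin{bmatrix}y\\0\end{bmatrix},\qquad K=K_1\otimes\cdots\otimes K_d, \tag{2}$$

where $F$ has $p^d$ columns. Solving (2) is only part of the work. The choice of $\lambda$ requires a determinant or a trace, while leverages and credible intervals require the diagonal of an inverse.

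For $d=1$, Andersen and Chen [1] showed that $K$ is $p$-semiseparable, and they deduced that all these quantities can be computed in linear time. They proposed the extension to grids as the next step. Their algorithms do not give it, because the off-diagonal blocks of a Kronecker product have ranks that grow with the grid. The usual remedy is to diagonalize the factors $K_i$, which costs order $N^{1+1/d}$ operations when the sides are equal.

Our first result, in section 3, is a form of semiseparability that survives Kronecker products. To each function of $K$ we attach one small matrix per grid cell. We show that multiplication by $K$ acts on these matrices through a linear map that costs $O(1)$ operations per entry. In section 4 we use this map to prove the main result, theorem 2. For fixed $d$ and positive diagonal $D=D_1\otimes\cdots\otimes D_d$, it gives the determinant of $K+D$, the diagonal of $(K+D)^{-1}$, and the posterior variance on every cell in $O(p^{2d}N)$ exact operations. No eigenvalues, tolerances, or assumptions on the knot spacing are involved.

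Section 4 contains two further results. Theorem 3 shows that a linear bound for arbitrary diagonal $D$ would imply $\omega=2$. Theorem 4 improves the dependence on $p$ in the univariate setting of [1]. Applications follow in section 5, a small example in section 6, and conclusions in section 7.

## 2 Background and related work

### 2.1 Notation

For $U,V\in\mathbf R^{n\times p}$ with rows $u_j^T$ and $v_j^T$, we write $S(U,V)$ for the symmetric matrix whose $(j,k)$ entry is $u_j^Tv_k$ when $j\ge k$. The column vector obtained by stacking $u$ and $v$ is $(u,v)$, and $\mathbf{diag}(A,B)$ is a block-diagonal matrix.

A *flop* is an exact real addition, subtraction, multiplication, division, square root, or sign test. A *straight-line program* is a computation without tests. The dimension $d$ is fixed, and implied constants depend only on $d$ (in theorem 4, only on the chosen matrix multiplication algorithm).

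We use the following facts about polynomials of degree $O(r)$ [5, 9].

- Products, and remainders modulo a monic polynomial, have straight-line programs of length $O(r\log^2(2r))$ that divide only by integer constants.
- Each of the following takes $O(r\log^3(2r))$ flops: a resultant; evaluation at $O(r)$ points; the transposed operation, which forms $O(r)$ weighted power sums; and recovery of a monic polynomial from the power sums of its roots.

### 2.2 Tensor-product smoothing splines

Let $\phi_k(t)=t^{k-1}/(k-1)!$ and

$$u(t)=(\phi_p(t),\dots,\phi_1(t)),\qquad v(t)=(\phi_{p+1}(t),-\phi_{p+2}(t),\dots,(-1)^{p-1}\phi_{2p}(t)).$$

The main theorem of [1] states that the spline kernel on $[0,1]$ satisfies

$$\kappa_p(s,t)=\int_0^{\min(s,t)}\phi_p(s-\tau)\phi_p(t-\tau)\,d\tau=u(s)^Tv(t),\qquad s\ge t. \tag{3}$$

Given weights $\theta_i>0$, the space $\mathcal H$ in (1) has reproducing kernel

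$$\mathcal K(s,t)=\prod_{i=1}^d\bigl(u(s_i)^Tu(t_i)+\theta_i\kappa_p(s_i,t_i)\bigr).$$

By (3), the $i$th factor has generators $u$ and $u+\theta_iv$. On increasing knots it therefore yields a positive semidefinite matrix $K_i=S(U_i,V_i)$.

Let $k(t)$ be the vector with entries $\mathcal K(t,x_j)$, let $\varphi(t)=u(t_1)\otimes\cdots\otimes u(t_d)$, and let $F$ have rows $\varphi(x_j)^T$. If all $n_i\ge p$, the minimizer of (1) is $\hat f(t)=\varphi(t)^T\beta+k(t)^T\alpha$. The customary form of (2) has $K-FF^T$ in place of $K$, which makes no difference since $F^T\alpha=0$.

With $M=K+N\lambda I$ and $G=F^TM^{-1}F$, the influence matrix and the posterior variance (up to the prior scale) are [22]

$$H=I-N\lambda\bigl(M^{-1}-M^{-1}FG^{-1}F^TM^{-1}\bigr), \tag{4}$$

$$\operatorname{var}(t)=\mathcal K(t,t)-k(t)^TM^{-1}k(t)+\rho(t)^TG^{-1}\rho(t),\qquad \rho(t)=\varphi(t)-F^TM^{-1}k(t). \tag{5}$$

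Generalized cross validation (GCV) is a function of $\|\alpha\|_2$ and $\mathbf{tr}\,H$. Generalized maximum likelihood (GML) is a function of $y^T\alpha$, $\det M$, and $\det G$; see [1, section 5.1].

### 2.3 Related work

In one variable, Hutchinson and de Hoog [13] computed the leverages in $O(p^2n)$ flops. Paltorp et al. [18] recently extended the algorithms of [1] to kernels induced by stochastic differential equations, again for one-dimensional inputs. If matrices of order $r$ are multiplied in $O(r^w)$ flops, then general quasiseparable systems of rank $p$ can be solved with a factor $p^{w-1}$ in place of $p^2$, up to logarithms; see Pernet and Storjohann [19].

On grids, the method based on eigendecompositions costs $O(\sum_in_i^3+N\sum_in_i)$ flops [11]; see [8] for recent work on exact inference in two dimensions. Massei and Robol [16] solve Kronecker sum systems with rank structured factors to a fixed tolerance in $O(N\log N)$ flops. For sparse matrices on planar grids, exact selected inversion costs $O(N^{3/2})$ flops [14], and the linear-scaling variant in [21] is approximate. We know of no earlier exact linear-time algorithm for the diagonal of $(K+D)^{-1}$ when $d\ge2$.

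Several ideas below are borrowed.

- Splitting a semiseparable operator into a triangular part and a low rank part is classical [12].
- Sweeping through a grid from one face is the marching method of Bank and Rose [2, 3], which solves separable planar elliptic problems in linear time. Our treatment of linear systems adapts their method, and we include it because (4) and (5) need it.
- Theorem 1 is an analogue of the Lenard recursion for resolvent diagonals of Sturm–Liouville and Jacobi operators [10, 20].
- Nearly linear arithmetic in towers of algebras is due to Dahan et al. [7]. We prove the special case that we need.
- The lower bound uses the derivative technique of Baur and Strassen [4]. Related hardness results for determinants and effective resistances appear in [17].

## 3 The tensor-product spline kernel

We begin with a single matrix $K=S(U,V)$ of order $n$. Put

$$a_j=(u_j,v_j),\qquad b_j=(v_j,-u_j),\qquad E_j=b_ja_j^T.$$

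Since $a_j^Tb_j=0$, we have $E_j^2=0$. For $j=0,\dots,n$, let $W_j\in\mathbf R^{2p\times n}$ have $k$th column $(v_k,0)$ if $k\le j$ and $(0,u_k)$ if $k>j$. Comparing entries gives

$$W_j-W_{j-1}=b_je_j^T,\qquad Ke_j=W_j^Ta_j=W_{j-1}^Ta_j,\qquad j=1,\dots,n. \tag{6}$$

**Definition 1.** The *cell blocks* of a matrix $A$ of order $n$ are $Q_j[A]=W_jAW_j^T$ for $j=0,\dots,n$. We write $Q[A]$ for the whole sequence. For $K=K_1\otimes\cdots\otimes K_d$, we use the same definition with a multi-index $j$, where $0\le j_i\le n_i$, and with $W_j=W^{(1)}_{j_1}\otimes\cdots\otimes W^{(d)}_{j_d}$.

*Remark.* Suppose $t$ lies in cell $j$, i.e., $t_i$ is between knots $j_i$ and $j_i+1$ on axis $i$, with $0$ and $1$ serving as the outer knots. Let $a(t)$ be the Kronecker product of the stacked generator functions at $t_1,\dots,t_d$. Then $k(t)=W_j^Ta(t)$, and hence

$$k(t)^TAk(t)=a(t)^TQ_j[A]\,a(t). \tag{7}$$

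Thus the cell blocks of $M^{-1}$ give the main term of (5) on the whole domain.

**Theorem 1.** *Let $K=S(U,V)$, and suppose $A$ commutes with $K$. Then*

$$Q_j[KA]-Q_{j-1}[KA]=E_jQ_j[A]+Q_{j-1}[A]E_j^T,\qquad j=1,\dots,n. \tag{8}$$

*Let $\Pi=\mathbf{diag}(0,I_p)$, and define a linear map $R$ on sequences $X_0,\dots,X_n$ of matrices of order $2p$ by*

$$(RX)_j=Z_j-\Pi Z_n\Pi,\qquad Z_j=\sum_{l=1}^j\bigl(E_lX_l+X_{l-1}E_l^T\bigr).$$

*Then $Q[KA]=R\,Q[A]$, and $R$ can be applied in $O(p^2n)$ flops.*

*Proof.* By (6) and $KA=AK$,

$$\begin{aligned}W_jKAW_j^T-W_{j-1}KAW_{j-1}^T&=b_je_j^TKAW_j^T+W_{j-1}AKe_jb_j^T\\&=b_ja_j^TW_jAW_j^T+W_{j-1}AW_{j-1}^Ta_jb_j^T,\end{aligned}$$

which is (8). Summing with $X=Q[A]$ gives $Q_j[KA]=Q_0[KA]+Z_j$. We also have $\Pi W_0=W_0$ and $\Pi W_n=0$, so

$$0=\Pi Q_n[KA]\Pi=Q_0[KA]+\Pi Z_n\Pi.$$

This proves $Q[KA]=R\,Q[A]$. Each $E_l$ has rank at most one, so each term of $Z_n$ costs $O(p^2)$ flops. □

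Unlike a bound on off-diagonal ranks, this statement passes directly to Kronecker products.

**Corollary 1.** *Let $K_i=S(U_i,V_i)$ have associated maps $R_i$, and let $K=K_1\otimes\cdots\otimes K_d$. If $A$ is a linear combination of matrices $K_1^{k_1}\otimes\cdots\otimes K_d^{k_d}$, then*

$$Q[KA]=(R_1\otimes\cdots\otimes R_d)\,Q[A].$$

*The map $R_1\otimes\cdots\otimes R_d$ can be applied in $O(1)$ flops per entry.*

*Proof.* After ordering the entries suitably, $Q[A_1\otimes\cdots\otimes A_d]=Q^{(1)}[A_1]\otimes\cdots\otimes Q^{(d)}[A_d]$. The identity follows from theorem 1 by linearity. To apply the map, apply $R_i$ along axis $i$ for each $i$ in turn. □

We return to one factor. Let $T$ be strictly lower triangular with $T_{jk}=a_j^Tb_k$ for $j>k$. Then

$$K=T+VU^T. \tag{9}$$

Products with $K$ and $T$ cost $O(pn)$ flops. The system $(I+zT)\xi=\eta$ is solved by

$$s_0=0,\qquad \xi_j=\eta_j-z\,a_j^Ts_{j-1},\qquad s_j=s_{j-1}+b_j\xi_j. \tag{10}$$

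Define the $p\times p$ polynomial matrices

$$C(z)=I+zU^T(I+zT)^{-1}V,\qquad \widetilde C(z)=U^T(I+zT)^{-1}U.$$

**Corollary 2.** *Let $K=S(U,V)$ be positive semidefinite and $z\ge0$. Then $\det C(z)=\det(I+zK)\ge1$, and the cell blocks $X_j(z)=Q_j[(I+zK)^{-1}]$ satisfy*

$$X_0=\mathbf{diag}\bigl(0,C(z)^{-1}\widetilde C(z)\bigr),\qquad X_j=(I-zE_j)\bigl(X_{j-1}(I-zE_j^T)+\Delta_j\bigr), \tag{11}$$

*where $\Delta_j=\mathbf{diag}(v_jv_j^T,-u_ju_j^T)$.*

*Proof.* The determinant formula follows from (9), Sylvester's identity, and $\det(I+zT)=1$. By (9), $U^T(I+zT)^{-1}(I+zK)=C(z)U^T$. Hence $U^T(I+zK)^{-1}U=C(z)^{-1}\widetilde C(z)$, which gives $X_0$.

For $A=(I+zK)^{-1}$ we have $Q_j[A]+zQ_j[KA]=Q_j[I]$, and $Q_j[I]-Q_{j-1}[I]=\Delta_j$. Taking differences and using (8), we obtain

$$(I+zE_j)X_j=X_{j-1}(I-zE_j^T)+\Delta_j.$$

Finally, $(I+zE_j)^{-1}=I-zE_j$. □

## 4 Algorithms

We now state the main result.

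**Theorem 2.** *Fix $d\ge1$. For $i=1,\dots,d$, let $K_i=S(U_i,V_i)$ be positive semidefinite with $U_i,V_i\in\mathbf R^{n_i\times p}$, and let $D_i$ be a positive diagonal matrix of order $n_i$. Assume $p\le\max_in_i$, and put*

$$M=K_1\otimes\cdots\otimes K_d+D_1\otimes\cdots\otimes D_d,\qquad N=n_1\cdots n_d.$$

*Each of the following can be computed exactly and deterministically in $O(p^{2d}N)$ flops:*

1. *all cell blocks of $M^{-1}$;*
2. *the diagonal of $M^{-1}$;*
3. *$\det M$;*
4. *$M^{-1}y$ for a given $y\in\mathbf R^N$.*

The output in part 1 has $(2p)^{2d}\prod_i(n_i+1)$ entries, so the cost there is $O(1)$ per entry. The proof occupies sections 4.1–4.3.

Write $D=D_1\otimes\cdots\otimes D_d$. Multiplying $U_i$ and $V_i$ by $D_i^{-1/2}$ replaces $M$ by $D^{-1/2}MD^{-1/2}$ and $W_j$ by $W_jD^{-1/2}$. The cell blocks of the inverse do not change, and the other quantities are rescaled in $O(N)$ flops. We may therefore assume $D=I$.

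We also label the axes so that $n=n_d$ is the largest side, and we set

$$m=N/n,\qquad B=K_1\otimes\cdots\otimes K_{d-1},\qquad M=I+B\otimes K_d.$$

The symbols $a_j,b_j,\Delta_j,T,U,V,C,\widetilde C$ now refer to $K_d$. Note that $n_i^2\le N$ for $i<d$, and that $m\le n^{d-1}$.

Since $B$ is positive semidefinite, diagonalizing it shows that (10) and (11) remain valid with $B$ substituted for $z$. We regard $M$ as an $n\times n$ array of commuting blocks of order $m$. When $d=1$ we have $B=1$, and $C(1)$ and its determinant are handled by Gaussian elimination in $O(p^3)=O(p^2n)$ flops. All four parts then follow from (10), (11), and formulas (12) and (13) below. From now on, let $d\ge2$.

### 4.1 Arithmetic on a face of the grid

For $i<d$, theorem 1 gives the table

$$Q^{(i)}[K_i^k]=R_i^k\,Q^{(i)}[I],\qquad k=0,\dots,n_i,$$

in $O(p^2n_i^2)$ flops. By (6), the $j$th diagonal entry of $K_i^{k+2}$ is a quadratic form in $Q_j^{(i)}[K_i^k]$. The table and the diagonal of $K_i$ thus give the power sums of the eigenvalues. Newton's identities and Euclid's algorithm then give the characteristic polynomial and its squarefree part $\pi_i$ in $O(n_i^2)$ flops. Since $K_i$ is symmetric, $\pi_i$ is its minimal polynomial and has distinct real roots.

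Let $\mathcal A$ be the commutative algebra with basis

$$K_1^{k_1}\otimes\cdots\otimes K_{d-1}^{k_{d-1}},\qquad 0\le k_i<\deg\pi_i.$$

We store an element of $\mathcal A$ by its coefficients, of which there are at most $m$. Multiplication by $B$ is a shift and one reduction step along each axis, so it costs $O(m)$ flops. General operations are covered by the next lemma, proved in appendix A.

**Lemma 1.** *A product in $\mathcal A$, or the inverse of an invertible element, can be computed in $O(m\log^{3(d-1)}(2n))=O(N)$ flops.*

We compute $C(B)$ and $\widetilde C(B)$ by running (10) in $\mathcal A$ on the $2p$ columns of $U$ and $V$. This costs $O(p^2nm)$ flops. The Faddeev–LeVerrier algorithm gives the adjugate and determinant of $C(B)$ over $\mathcal A$ with $O(p^4)$ ring operations and divisions by integers. By corollary 2, this determinant is a positive definite element of $\mathcal A$, so it is invertible. We therefore obtain $C(B)^{-1}$ and $C(B)^{-1}\widetilde C(B)$ in $O(p^4N)$ flops, which is $O(p^{2d}N)$.

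### 4.2 Cell blocks and the diagonal of the inverse

For $A\in\mathcal A$, let $\Gamma(A)$ be the array of its cell blocks with respect to the first $d-1$ axes. It has

$$\mu=\prod_{i<d}4p^2(n_i+1)=O(p^{2d-2}m)$$

entries. By definition 1, the cell blocks of $M^{-1}$ with last index $j$ are obtained by applying $\Gamma$ to each of the $4p^2$ entries of $X_j(B)$.

The map $\Gamma$ is the Kronecker product of the tables of section 4.1, truncated to $k<\deg\pi_i$. Applying it axis by axis costs $O(\mu n)$ flops. This is too expensive to repeat for every $j$, so we use it only for $j=0$.

After that, (11) involves only real linear combinations and multiplication by $B$. By corollary 1,

$$\Gamma(BA)=\mathcal R\,\Gamma(A),\qquad \mathcal R=R_1\otimes\cdots\otimes R_{d-1}.$$

We may thus run (11) directly on the arrays, as in algorithm 1. There, $X_j$ and $Y$ are $2p\times2p$ matrices with entries in $\mathbf R^\mu$, and $\Gamma$ and $\mathcal R$ act entrywise.

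> **Algorithm 1** Cell blocks of $(I+K)^{-1}$
>
> **Input:** $U_i,V_i$ such that $K_i=S(U_i,V_i)\succeq0$, with $n=n_d=\max_in_i$
>
> **Output:** $X_0,\dots,X_n$, which together contain $Q[(I+K)^{-1}]$
>
> Initialization: $X_0\leftarrow\mathbf{diag}\bigl(0,\Gamma(C(B)^{-1}\widetilde C(B))\bigr)$
>
> **for** $j=1,\dots,n$ **do**
>
> $\qquad Y\leftarrow X_{j-1}-\mathcal R(X_{j-1}a_j)\,b_j^T+\Delta_j\,\Gamma(I)$
>
> $\qquad X_j\leftarrow Y-b_j\,\mathcal R(a_j^TY)$
>
> **end for**

The initialization applies $\Gamma$ to $p^2$ elements, at a cost of $O(p^2\mu n)$ flops. Each iteration uses $4p$ products with $\mathcal R$ and $O(p^2)$ vector operations, each costing $O(\mu)$. The total is $O(p^2\mu n)=O(p^{2d}N)$, which proves part 1.

For a grid point with multi-index $j$, let $\mathbf a_j=a^{(1)}_{j_1}\otimes\cdots\otimes a^{(d)}_{j_d}$. Then $Ke_j=W_j^T\mathbf a_j$ by (6). The identity $M^{-1}=I-K+KM^{-1}K$ gives

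$$(M^{-1})_{jj}=1-K_{jj}+\mathbf a_j^TQ_j[M^{-1}]\,\mathbf a_j. \tag{12}$$

This costs $O(p^{2d})$ flops per point and proves part 2.

### 4.3 Determinants and linear systems

Let $\psi$ be the characteristic polynomial of $B$, and let $\chi(z)=\det C(z)$. By corollary 2, $\det M$ is the product of $\chi$ over the roots of $\psi$, counted with multiplicity. This is the resultant of the monic polynomial $\psi$ and $\chi\bmod\psi$.

The characteristic polynomial of $K_i$ gives $\mathbf{tr}\,K_i^k$ for $k\le m$ in $O(mn_i)$ flops by a linear recurrence. Since $\mathbf{tr}\,B^k=\prod_{i<d}\mathbf{tr}\,K_i^k$, we can recover $\psi$ from its power sums, as in [5]. We then compute $\chi\bmod\psi$ by running (10) and the Faddeev–LeVerrier algorithm in $\mathbf R[z]/(\psi)$. Because $m\log^3(2m)=O(N)$, these steps and the resultant cost $O(p^4N)$ flops. This proves part 3.

For part 4, we substitute $B$ for $z$ in the Woodbury identity

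$$(I+zK_d)^{-1}=(I+zT)^{-1}\bigl(I-VC(z)^{-1}zU^T(I+zT)^{-1}\bigr). \tag{13}$$

A product with $B$ costs $O(pm)$ flops, so each triangular solve costs $O(pN)$ by (10). It remains to form $p^2$ vectors $AB\eta$, where $A\in\mathcal A$ is an entry of $C(B)^{-1}$ and $\eta\in\mathbf R^m$.

Fix $i<d$, and let $T_i$ be the triangular part of $K_i$ in (9). Since $T_i^{n_i}=0$, telescoping gives

$$K_i^{n_i}=\sum_{k=0}^{n_i-1}K_i^kV_iU_i^TT_i^{n_i-1-k}.$$

Let $q_i$ be the inverse of $x^{n_i-1}$ modulo the polynomial obtained from $\pi_i$ by removing a factor $x$ if there is one. (Take $q_i=0$ if $K_i=0$.) Then $K_i=q_i(K_i)K_i^{n_i}$, and hence every $\xi\in\mathbf R^{n_i}$ satisfies

$$K_i\xi=\sum_{l=1}^pf_l(K_i)V_ie_l,\qquad f_l=q_i\sum_{k=0}^{n_i-1}\bigl(e_l^TU_i^TT_i^{n_i-1-k}\xi\bigr)x^k \bmod\pi_i.$$

The linear map $\xi\mapsto(f_l)$ costs $O(pn_i^2)$ flops. So does the map $(f_l)\mapsto\sum_lf_l(K_i)V_ie_l$, by Horner's rule.

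Applying the first map along every axis writes

$$B\eta=\sum_lA_l(V_1\otimes\cdots\otimes V_{d-1})e_l$$

with $p^{d-1}$ elements $A_l\in\mathcal A$. We multiply each $A_l$ by $A$ using lemma 1, and we apply the second map along every axis. This gives $AB\eta$ in $O(p^{d-1}N)$ flops. The total for part 4 is $O(p^{d+1}N)$ beyond section 4.1, and the proof of theorem 2 is complete. □

*Remark.* Like other marching recursions, (10) and (11) follow growing solutions and can amplify rounding errors severely. Theorem 2 concerns exact arithmetic only.

### 4.4 Arbitrary noise variances

In one variable, the algorithms of [1] allow any positive diagonal $D$. The next theorem, proved in appendix B, shows that linear complexity cannot persist in that generality on grids unless $\omega=2$.

**Theorem 3.** *Let $n\ge4$ and $N=n^2$. Consider an algorithm that takes knots $0<x_1<\dots<x_n<1$ and a positive diagonal matrix $D$ of order $N$, and let $K_1$ be the kernel matrix of $\kappa_1$ at these knots. Suppose that, on every input, it uses at most $L$ flops and returns either $\det(K_1\otimes K_1+D)$ or the diagonal of $(K_1\otimes K_1+D)^{-1}$, the task being fixed in advance. Then $L\ge cN^{\omega/2}$ for an absolute constant $c>0$.*

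*Remark.* The exponent is sharp. For $K=K_1\otimes K_1$, the matrix $K^{-1}+D^{-1}$ has a nine-point stencil, and

$$\det(K+D)=\det K\,\det D\,\det(K^{-1}+D^{-1}).$$

Nested dissection with fast matrix multiplication [15] evaluates this in $N^{\omega/2+o(1)}$ flops. Differentiating with respect to $D$ gives the diagonal at the same order of cost [4].

### 4.5 Splines of high order

So far we have used nothing about the generators except their size. For the spline kernel, the binomial theorem and (3) give

$$T_{jk}=u(x_j)^Tv(x_k)-v(x_j)^Tu(x_k)=\frac{(-1)^p}{(2p-1)!}(x_j-x_k)^{2p-1},\qquad j>k. \tag{14}$$

This extra structure lowers the cost in one variable.

**Theorem 4.** *Let $K$ be the kernel matrix of $\kappa_p$ at $n\ge p$ increasing knots, and let $M=K+D$ with $D$ positive and diagonal. Suppose that matrices of order $r$ can be multiplied in $O(r^w)$ flops, where $2<w\le3$. Then $\det M$, the diagonal of $M^{-1}$, and $M^{-1}y$ can be computed in*

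$$O\bigl(p^{\,2-1/(w-1)}\,n\log^3(2p)+p^w\bigr)\ \text{flops}.$$

*Proof.* Put $L=D+T$. We first solve a system with $L$ and $p$ right-hand sides. Split the knots into consecutive groups of at most $r=\lfloor p^{1/(w-1)}\rfloor$ knots, so that there are $O(n/r)$ groups and $r\le p$. For each right-hand side, keep the coefficients of the polynomial

$$\frac{(-1)^p}{(2p-1)!}\sum_k\xi_k(s-x_k)^{2p-1},$$

where the sum runs over the solution entries $\xi_k$ already found. A group is processed in three steps.

1. Evaluate the $p$ polynomials at the knots of the group, and subtract the values from the right-hand sides. This costs $O(p^2\log^3(2p))$ flops.
2. Form the diagonal block of $L$ from (14) by repeated squaring, and solve with it. This costs $O(r^2\log(2p)+r^{w-1}p)=O(p^2\log(2p))$ flops.
3. Update the polynomials from the weighted power sums of degree less than $2p$ over the group. This costs $O(p^2\log^3(2p))$ flops.

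The total is $O(p^2nr^{-1}\log^3(2p))$. Systems with $L^T$ are solved in the reverse order.

The columns of $U$ and $V$ are scaled monomials of degree less than $2p$. Multiplying either matrix by a $p\times p$ matrix, or multiplying $U^T$ by an $n\times p$ matrix, therefore costs $O(pn\log^3(2p))$ flops by fast evaluation and its transpose.

Now compute $C=I+U^TL^{-1}V$. By (9), $\det M=\det D\,\det C$, so $C$ is invertible. Its inverse and determinant cost $O(p^w)$ flops [6]. Compute $Y=L^{-1}(VC^{-1})$ and $Z=L^{-T}U$. Then

$$M^{-1}=L^{-1}-YZ^T.$$

Since $L^{-1}$ has the same diagonal as $D^{-1}$, the diagonal of $M^{-1}$ and the vector $M^{-1}y$ follow in $O(pn)$ further flops. □

With classical matrix multiplication, the exponent of $p$ in the first term is $3/2$, compared with $2$ in [1, 13]. In general, $2-1/(w-1)<w-1$ for every $w>2$, so it is also smaller than the exponent for general quasiseparable matrices in [19]. The term $p^w$ is dominated once $n\ge p^{3/2}$.

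## 5 Applications

### 5.1 Smoothing spline regression on grids

**Corollary 3.** *Fix $p$ and $d$. On any full rectilinear grid with all $n_i\ge p$, and for any $\lambda,\theta_1,\dots,\theta_d>0$, the coefficients in (2), the diagonal of $H$, and the GCV and GML criteria can be computed exactly in $O(N)$ flops. After that, $\hat f(t)$ and $\operatorname{var}(t)$ cost $O(1)$ flops at any point $t$ whose cell is known.*

*Proof.* Apply theorem 2 with $D=N\lambda I$, using part 4 for $y$ and for the $p^d$ columns of $F$. This gives $G$ and

$$\beta=G^{-1}F^TM^{-1}y,\qquad \alpha=M^{-1}(y-F\beta).$$

Parts 2 and 3, together with (4), give the diagonal of $H$ and both criteria.

For any vector $\xi$, all the vectors $W_j\xi$ can be computed in $O(N)$ flops by applying the first identity in (6) along each axis. On cell $j$ we have $k(t)^T\xi=a(t)^TW_j\xi$. Taking for $\xi$ the vector $\alpha$ and the columns of $M^{-1}F$ gives $\hat f(t)$ and $\rho(t)$. Part 1 and (7) give the remaining term of (5). □

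### 5.2 Gaussian process regression

Theorem 2 allows any positive semidefinite generator representable factors. Examples are Brownian motion, the exponential kernel, and the stable spline kernel [1]. Different axes may use different kernels, after padding the generators with zero columns. For a separable process with such factors, observed on a full grid with product-form noise, the likelihood and all posterior variances at the grid points therefore cost $O(N)$ flops when $p$ and $d$ are fixed.

## 6 Example

The following example can be checked by hand. Take $p=1$, $U_1=(1,1)$, and $V_1=(1,2)$, so that

$$K_1=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

The map $R$ sends $Q[I]=(\mathbf{diag}(0,2),I,\mathbf{diag}(5,0))$ to $(\mathbf{diag}(0,5),K_1,\mathbf{diag}(13,0))$, which is $Q[K_1]$.

Now let $M=I+K_1\otimes K_1$. Here $C(z)=1+3z+z^2$, $\widetilde C(z)=2+z$, and $B=K_1$ satisfies $B^2=3B-I$. Thus $C(B)=6B$, $\det M=36$, and $C(B)^{-1}\widetilde C(B)=(7I-2B)/6$. One step of (11) gives

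$$X_1(B)=\frac16\begin{bmatrix}5I-B&-I\\-I&4I-B\end{bmatrix}.$$

Since $W_1=I$, this is $M^{-1}$, and its diagonal is $(4,3,3,2)/6$.

## 7 Conclusions

The cell blocks of functions of a semiseparable matrix obey a linear recursion that is compatible with Kronecker products. In exact arithmetic, this extends the linear complexity of [1] for determinants, leverages, and posterior variances to full grids of any fixed dimension with product-form noise. The extension to arbitrary diagonal noise would imply $\omega=2$. In one variable, the polynomial form of the spline generators gives a smaller exponent of $p$ than the known algorithms based on rank structure alone.

Two questions remain open here. One is whether the diagonal can be computed in linear time by a numerically stable method. The other is whether the exponent of $p$ in theorem 4 can be lowered to one.

## A Proof of Lemma 1

Let $\pi$ be monic of degree $r$ with distinct real roots $\zeta_1,\dots,\zeta_r$. We first construct a straight-line program of length $O(r\log^3(2r))$ that inverts $h$ modulo $\pi$. It never divides by zero, provided that $h(\zeta_l)\ne0$ for all $l$.

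Set $f_0=\pi$ and $f_1=h^2\pi'\bmod\pi$. Then

$$\frac{f_1}{f_0}=\sum_{l=1}^r\frac{h(\zeta_l)^2}{x-\zeta_l}.$$

Call a sum of $k$ simple fractions with distinct real poles and positive residues a *positive fraction of degree $k$*. Such a function $g$ is strictly decreasing between its poles. It therefore has exactly $k-1$ zeros, all real and simple, and $1/g$ has negative residues at them. Hence $1/g=q-\tilde g$, where $q$ has degree one and $\tilde g$ is a positive fraction of degree $k-1$.

By induction, the Euclidean sequence $f_{k+1}=q_kf_k-f_{k-1}$ satisfies $\deg f_k=r-k$ for $k=0,\dots,r$. These degrees do not depend on $h$, so the usual divide-and-conquer form of Euclid's algorithm needs no tests.

In detail, two leading coefficients of each member of a consecutive pair determine the next quotient, and each step loses two known leading coefficients. (We pad with zeros when necessary.) Thus $2k$ leading coefficients determine the product of the next $k$ transition matrices

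$$\begin{bmatrix}0&1\\-1&q_l\end{bmatrix}.$$

To compute this product, find the product for the first $\lceil k/2\rceil$ steps recursively and apply it to the truncated pair. This gives $2\lfloor k/2\rfloor$ leading coefficients of the new pair. Then recurse on the remaining steps and multiply the two results. The work outside the recursive calls is $O(k\log^2(2k))$, so the total length is $O(r\log^3(2r))$. The only divisors are integer constants and leading coefficients of the $f_k$.

The product of the first $r-1$ matrices gives the nonzero constant $f_r$ and a polynomial $g$ with $gf_1\equiv f_r\pmod\pi$. Therefore $h^{-1}\equiv gh\pi'/f_r\pmod\pi$, which completes the construction.

Now put $\mathcal A_0=\mathbf R$ and $\mathcal A_i=\mathcal A_{i-1}[x]/(\pi_i)$, so that $\mathcal A\cong\mathcal A_{d-1}$. Evaluation at tuples of roots identifies each $\mathcal A_i$ with a product of copies of $\mathbf R$. To invert an invertible element of $\mathcal A_i$, run the program for $\pi_i$ with scalars in $\mathcal A_{i-1}$. In each copy of $\mathbf R$ this is a valid real run, so every divisor is invertible in $\mathcal A_{i-1}$.

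Products are handled in the same way. Each operation in $\mathcal A_i$ thus costs $O(n_i\log^3(2n_i))$ operations in $\mathcal A_{i-1}$, and induction on $i$ proves the lemma. □

## B Proof of Theorem 3

We use two known results. First, if a straight-line program of length $L$ computes a function using smooth operations, then reverse differentiation computes its gradient in $O(L)$ operations [4]. Second, if the tensor of $r\times r$ matrix multiplication is a limit of tensors of rank at most $\rho$, then $r^\omega\le\rho$. This is Bini's theorem; see [6, chapters 15 and 20].

*From algorithms to tensors.* Fix the knots, and let $K=K_1\otimes K_1$ and $G=(K+D)^{-1}$. Take any nonempty open set of positive diagonals $D$, and follow the algorithm step by step. At each sign test or square root, the argument either vanishes identically or has a constant nonzero sign on a smaller open set. After at most $L$ such restrictions, the algorithm is a straight-line program of smooth operations on a nonempty open set.

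The diagonal of $G$ is the gradient of $\log\det(K+D)$ with respect to the diagonal of $D$. For either task, we therefore have a program of length $O(L)$ that computes the diagonal of $G$ on this set.

At a fixed point, the Hessian of a sum, difference, product, quotient, or square root is a linear combination of the Hessians of its arguments and at most two matrices of rank one. The Hessians of all the outputs thus lie in the span of $\rho=O(L)$ matrices of rank one. For grid points $a,b,c$,

$$\frac{\partial^2G_{aa}}{\partial D_{bb}\,\partial D_{cc}}=2G_{ab}G_{bc}G_{ca},$$

so this tensor has rank at most $\rho$ for a dense set of $D$.

Let $r=\lfloor(n-1)/3\rfloor$, and choose disjoint sets $I_1,I_2,I_3\subset\{1,\dots,n-1\}$ of size $r$. Let $\mathcal G$ be the set of symmetric matrices $G$ for which

$$(G_{ab}G_{bc}G_{ca}),\qquad a\in I_1\times I_2,\quad b\in I_2\times I_3,\quad c\in I_3\times I_1, \tag{15}$$

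is a limit of tensors of rank at most $\rho$. The set $\mathcal G$ is closed. It is preserved by scalar multiplication, by diagonal congruence, and by changes to the diagonal. We have shown that it contains $(K+D)^{-1}$ for all knots and all positive diagonal $D$.

*Clustering the knots.* Take $x_j=1/2+\varepsilon j/n$ with $0<\varepsilon<1/2$, and let $P=\mathbf 1\mathbf 1^T/n$. Since $(K_1)_{jk}=1/2+\varepsilon\min(j,k)/n$, there are constants $c_1,c_2>0$, independent of $\varepsilon$, such that

$$c_1\widehat K\preceq K\preceq c_2\widehat K,\qquad \widehat K=(P+\varepsilon I)\otimes(P+\varepsilon I).$$

The range of $\widehat K-\varepsilon^2I$ is the space of additive arrays $(\xi_j+\eta_k)$, and its nonzero eigenvalues are at least $\varepsilon$. Normalize these arrays by $\eta_n=0$, and let $Z$ be the matrix of the injective map $(\xi,\eta)\mapsto(\xi_j+\eta_k)$.

Let $\Lambda$ be positive and diagonal, and set $\tau=\varepsilon^{3/2}$. As $\varepsilon\to0$, the matrix $\widehat K/\tau$ tends to infinity on the range of $Z$ and to zero on its orthogonal complement. The Woodbury identity shows that, for $i=1,2$,

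$$\bigl(c_i\widehat K/\tau+\Lambda^{-1}\bigr)^{-1}\to\Lambda-\Lambda Z(Z^T\Lambda Z)^{-1}Z^T\Lambda.$$

Inversion reverses the semidefinite order, so $\tau(K+\tau\Lambda^{-1})^{-1}$ has the same limit. It follows that

$$Z(Z^T\Lambda Z)^{-1}Z^T\in\mathcal G.$$

*Choosing the weights.* Let the diagonal entry of $\Lambda$ be $s$ at the points $(j,j)$ with $j<n$, be $1$ at the points $(j,n)$, and be $1/s$ elsewhere. In the variables $\xi_j$ and $\zeta_j=\xi_j+\eta_j$, the quadratic form of $Z^T\Lambda Z$ is

$$\sum_{j\le n}\xi_j^2+s\sum_{j<n}\zeta_j^2+O(1/s).$$

Its inverse tends to $\mathbf{diag}(I,0)$ as $s\to\infty$. For $k<n$ we have $\xi_j+\eta_k=\xi_j-\xi_k+\zeta_k$. Hence $\mathcal G$ contains a matrix with entries

$$G_{(j,k),(j',k')}=(e_j-e_k)^T(e_{j'}-e_{k'}),\qquad k,k'<n.$$

For $a=(i,j)$, $b=(j',k)$, and $c=(k',i')$, the tensor (15) is then $-\delta_{jj'}\delta_{kk'}\delta_{ii'}$. Up to sign, this is the tensor of $r\times r$ matrix multiplication. Thus $r^\omega\le\rho=O(L)$, and $r\ge n/6$ completes the proof. □
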